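\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{process}[theorem]{Process}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\tmix}{t_{\textsc{mix}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

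\title[Random-cluster dynamics on arbitrary graphs]{Random-cluster dynamics on arbitrary graphs:\\ optimal mixing within one degree of tree uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study sampling from the ferromagnetic Potts and random-cluster models on arbitrary graphs. Let $p_u(q,\gamma)$ be the uniqueness threshold of the wired tree with branching $\gamma$. The random-cluster Glauber dynamics is conjectured to mix rapidly on all graphs of maximum degree $\Delta$ when $p<p_u(q,\Delta-1)$. We prove this with a loss of one in the degree: for all real $q\ge1$, all $\Delta\ge2$ and all $p<p_u(q,\Delta)$, it mixes in $O(n\log n)$ steps on every $n$-vertex graph of maximum degree $\Delta$. There is no assumption on the girth, and neither $q$ nor $\Delta$ needs to be large.

For weighted graphs we obtain a sharp threshold. If the couplings at each vertex sum to at most a fixed $\lambda$ below the mean-field spinodal point $\lambda_s(q)$, the dynamics mixes in $O(m\log n)$ steps, where $m$ is the number of edges and the constant does not depend on the degrees. For $q>2$ the value $\lambda_s(q)$ cannot be increased. Under either hypothesis, and for integer $q\ge2$, we also bound the inverse spectral gap of the Potts Glauber dynamics by $n(\log n)^{O(1)}$.
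\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices and $m\ge1$ edges, and give each edge a coupling $J_e>0$. For an integer $q\ge2$, the \emph{ferromagnetic Potts model} is the distribution
\[
\mu(\sigma)\ \propto\ \exp\Big(\sum_{uv\in E}J_{uv}\one\{\sigma_u=\sigma_v\}\Big),\qquad \sigma\in[q]^V .
\]
Put $w_e=e^{J_e}-1$. For real $q\ge1$, the \emph{random-cluster model} is the distribution
\[
\pi(\omega)\ \propto\ q^{c(\omega)}\prod_{e\in\omega}w_e,\qquad \omega\subseteq E,
\]
where $c(\omega)$ counts the connected components, or \emph{clusters}, of $(V,\omega)$. When all couplings equal $\beta$, we use the customary edge parameter $p=1-e^{-\beta}$, so that $w=p/(1-p)$. Coloring the clusters of a sample from $\pi$ independently and uniformly gives a sample from $\mu$~\cite{ES}.

Each model has a Glauber dynamics. The \emph{FK-dynamics} picks a uniformly random edge and resamples it from $\pi$ given the other edges. The \emph{Potts Glauber dynamics} does the same with a vertex and the measure $\mu$. We write $\tmix$ for the number of steps needed to come within total-variation distance $1/4$ of equilibrium from the worst initial state.

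The high-temperature behavior of both chains is expected to be governed by H\"aggstr\"om's uniqueness threshold~\cite{Hag} for the wired tree with branching $\gamma>1$:
\begin{equation}\label{eq:pu}
p_u(q,\gamma)=1-\frac1{1+\inf_{y>1}h(y)},\qquad h(y)=\frac{(y-1)(y^\gamma+q-1)}{y^\gamma-y}.
\end{equation}
Blanca and Gheissari confirmed this for the FK-dynamics on random graphs. They proved $\Theta(n\log n)$ mixing on the random $\Delta$-regular graph for $p<p_u(q,\Delta-1)$~\cite{BG21}, and on random graphs of average branching $\gamma$, such as $G(n,\gamma/n)$, for $p<p_u(q,\gamma)$~\cite{BG23}. Both proofs use the treelike geometry and the randomness of the graph. The underlying conjecture is that neither is needed: local chains should mix rapidly on \emph{every} graph of maximum degree $\Delta$ when $p<p_u(q,\Delta-1)$; see~\cite{BGPZa,BGPZb}.

Our first result proves this for all $q$ and $\Delta$, with the $(\Delta+1)$-regular tree in place of the $\Delta$-regular tree.

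\begin{theorem}\label{thm:main}
Fix a real $q\ge1$, an integer $\Delta\ge2$ and $p<p_u(q,\Delta)$. On every $n$-vertex graph of maximum degree at most $\Delta$, the FK-dynamics has $\tmix=O(n\log n)$.
\end{theorem}

The order $n\log n$ is already attained on a path. Implementing the chain with a dynamic connectivity structure~\cite{HLT} gives a near-linear-time sampler.

\begin{corollary}\label{cor:sampler}
Fix integers $q,\Delta\ge2$ and $\beta$ with $1-e^{-\beta}<p_u(q,\Delta)$. On every $n$-vertex graph of maximum degree at most $\Delta$, the Potts model can be sampled within total-variation distance $\varepsilon$ in time $O(n(\log n)^2\log(n/\varepsilon))$.
\end{corollary}

For $q=2$, Mossel and Sly~\cite{MS} proved the conjecture for the spin dynamics, and Guo and Jerrum~\cite{GJ} showed that the FK-dynamics mixes in polynomial time at all temperatures. For $q>2$, earlier results on general graphs are of two kinds. Coupling arguments apply under Dobrushin-type conditions such as $\beta\Delta<2$; see~\cite{BCC}. Other results need $q$ to be large in terms of $\Delta$. These include the mixing bounds of Bordewich, Greenhill and Patel~\cite{BGP}, which reach the conjectured inverse temperature to leading order as $q\to\infty$, and the counting algorithms of~\cite{CDKPR}. Very recently, Blanca, Gheissari, Park and Zhang~\cite{BGPZb} analyzed the Potts Glauber dynamics up to the exact thresholds on random regular graphs and on $\mathbb Z^d$. They also showed that spectral independence can fail inside the uniqueness regime, which obstructs the usual route to results on all graphs.

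For integer $q\ge3$, both chains are exponentially slow on random $\Delta$-regular graphs just above $p_u(q,\Delta-1)$~\cite{COG}. So Theorem~\ref{thm:main} is within one unit of degree of the best possible statement. Theorem~\ref{thm:avg} below covers part of the remaining interval, but we do not close it.

\subsection{Results on graphs of unbounded degree}

As in~\cite{BG23}, it is an average of the degrees that sets our threshold. Call a nonempty set $S\subseteq V$ \emph{connected} if it induces a connected subgraph of $G$.

\begin{theorem}\label{thm:avg}
Fix $q\ge1$, an integer $\Delta\ge2$, and $p$ such that $w=p/(1-p)$ satisfies
\begin{equation}\label{eq:cond}
(\Delta-k)\big((1+w)^k-1\big)<k(q+w)\qquad\text{for }k=1,\dots,\Delta-1 .
\end{equation}
This holds whenever $p<p_u(q,\Delta)$. There is $C=C(p,q,\Delta)$ such that if $L\ge0$ and
\[
\sum_{v\in S}\deg(v)\le\Delta|S|+L\qquad\text{for all connected }S,
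\]
then the FK-dynamics has $\tmix\le e^{C(1+L)}\,m\log n$.
\end{theorem}

Theorem~\ref{thm:main} follows by taking $L=0$. The bound stays polynomial as long as $L=O(\log n)$.

\begin{example}
\emph{Subcubic graphs.} For $\Delta=3$ and $q\ge2$, condition~\eqref{eq:cond} reads $w^2<2q$, and the conjectured range is $w^2<4(q-1)$. At $q=3$ these are $p<0.710\ldots$ and $p<0.738\ldots$, while $\beta\Delta<2$ gives $p<0.486\ldots$.
\end{example}

If degrees are measured by total coupling, the same method gives a sharp result. The spinodal point of the mean-field model is
\[
\lambda_s(q)=\inf_{x>0}\Big\{x+\frac{qx}{e^x-1}\Big\}.
\]
It equals $q$ for $q\le2$, is $2.745\ldots$ for $q=3$, and is asymptotic to $\log q$ as $q\to\infty$.

\begin{theorem}\label{thm:weighted}
Fix $q\ge1$ and $0<\lambda<\lambda_s(q)$. There is $C=C(q,\lambda)$ such that if $L\ge0$, all couplings are at most $\lambda$, and
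\[
\sum_{v\in S}\sum_{e\ni v}J_e\le\lambda|S|+L\qquad\text{for all connected }S,
\]
then the FK-dynamics has $\tmix\le e^{C(1+L)}\,m\log n$. In particular, $\tmix=O(m\log n)$ whenever $\max_v\sum_{e\ni v}J_e\le\lambda$.
\end{theorem}

For $q>2$ and $\lambda'\in(\lambda_s(q),q)$, the FK-dynamics on the complete graph $K_n$ with $p=\lambda'/n$ needs $e^{\Omega(n)}$ steps~\cite{GLP}; see also~\cite{BS}. Hence, for $q>2$, the threshold in Theorem~\ref{thm:weighted} cannot be raised, and the exponential dependence on $L$ is necessary. Among all ferromagnets with a given bound on the total coupling per site, the mean-field model is the first to become metastable.

\begin{example}
\emph{High degrees and long-range couplings.} Theorem~\ref{thm:weighted} applies with $L=0$ to any graph of maximum degree $d=d(n)$ at $\beta=\lambda/d$, such as a hypercube or a dense graph. It also applies to boxes of $\mathbb Z^d$ with couplings of arbitrary range that sum to at most $\lambda$ at each site.
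\end{example}

Let $\cC_v$ denote the cluster of $v$. Under the hypotheses of Theorem~\ref{thm:avg} or~\ref{thm:weighted}, the proof also gives
\begin{equation}\label{eq:tail}
\pi(|\cC_v|\ge k)\le e^{C(1+L)-k/C}\qquad\text{for all $v$ and $k$.}
\end{equation}

\subsection{The corresponding Potts Glauber dynamics}

The spin dynamics is not monotone for $q\ge3$, but our main construction lets us compare it with the FK-dynamics.

\begin{theorem}\label{thm:potts}
Let $q\ge2$ be an integer, and assume the hypotheses of Theorem~\ref{thm:avg} or of Theorem~\ref{thm:weighted} with $L=0$. Then the Potts Glauber dynamics has inverse spectral gap at most $Cn(\log n)^C$ and $\tmix\le Cn^2(\log n)^C$. The constant $C$ depends only on $(p,q,\Delta)$, respectively $(q,\lambda)$.
\end{theorem}

In particular, this holds on every graph of maximum degree $\Delta$ when $1-e^{-\beta}<p_u(q,\Delta)$. We expect the true mixing time to be $O(n\log n)$, but do not prove it.

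\section{Proof outline}

We now state the main ingredients and explain how they fit together.

\medskip\noindent\textbf{Notation.}
Let $E(S)$ be the set of edges inside $S$, and $E(A,B)$ the set of edges between disjoint sets $A$ and $B$. For edge weights $s$ and $D\subseteq E$, write
\[
s(D)=\sum_{e\in D}s_e,\qquad s(A,B)=s(E(A,B)),\qquad d_s(S)=\sum_{v\in S}\sum_{e\ni v}s_e,\qquad w^D=\prod_{e\in D}w_e .
\]
Singletons are written without braces, and clusters are identified with their vertex sets. Covariances are taken under $\pi$. Since $q\ge1$, the measure $\pi$ and all its conditionings on the states of some edges are positively associated, and the FK-dynamics is monotone~\cite{Gri}.

\subsection{Cutting schemes and a covariance inequality}

Suppose a cluster $B$ may attach to another cluster $A$ only through edges at one vertex $v\in B$, and that these edges have total coupling $x$. The odds that it is attached are $(e^x-1)/q$, regardless of the rest of the graph. Attaching at rate $x$ is therefore balanced by detaching at rate $qx/(e^x-1)$, which is at least $\lambda_s(q)-x$. Summing over the vertices of a large cluster, we find that below $\lambda_s(q)$ it sheds pieces faster than it acquires them. The next definition isolates what we need from this computation.

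\begin{definition}\label{def:scheme}
Let $0<a<b$, $\kappa\ge1$ and $L\ge0$. An \emph{$(a,b,\kappa,L)$-cutting scheme} consists of edge weights $s_e>0$ and rates $r(v,A,D)\ge0$, for $v\in V$, $A\subseteq V\setminus v$ and $\emptyset\ne D\subseteq E(v,A)$, such that:
\begin{enumerate}[(S1)]
\item $\sum_{D}r(v,A,D)\,w^D=q\,s(v,A)$;
\item $r(v,A,D)+s(v,A)+s(D)\one\{|D|=1\}\ge b$;
\item $d_s(S)\le a|S|+L$ for all connected $S$;
\item $w_e\le\kappa\min\{1,s_e\}$, and $r(v,A,D)\prod_{e\in E(v,A)}(1+w_e)\le\kappa(1+s(v,A))$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:schemes}
If $p<p_u(q,\Delta)$ then~\eqref{eq:cond} holds. Under the hypotheses of Theorem~\ref{thm:avg} or~\ref{thm:weighted} there is an $(a,b,\kappa,L)$-cutting scheme, where $a,b,\kappa$ depend only on $(p,q,\Delta)$, respectively $(q,\lambda)$.
\end{lemma}

Outside Section~\ref{sec:schemes} we fix a cutting scheme. The letter $C$ denotes a constant that depends only on $(q,a,b,\kappa)$ and may vary between occurrences. Put
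\[
M(\omega)=|\omega|,\qquad \cD(g)=\sum_{e\in E}\ \sum_{\omega\not\ni e}\pi(\omega\cup e)\big(g(\omega\cup e)-g(\omega)\big).
\]

\begin{theorem}\label{thm:cov}
For every increasing $g$, we have $\Cov(M,g)\le e^{C(1+L)}\cD(g)$.
\end{theorem}

This implies that the expected number of disagreements between the chains started from $E$ and from $\emptyset$ decays geometrically.

\subsection{Fragmenting a cluster}

Order $V$, and call the smallest vertex of a cluster its \emph{root}. Let $v$ be a non-root vertex in a configuration $\omega$. Delete $v$ from its cluster, and let $A_v(\omega)$ be the remaining component that contains the root. Define
\[
D_v(\omega)=\omega\cap E(v,A_v(\omega)),\qquad \omega^v=\omega\setminus D_v(\omega),\qquad r_v(\omega)=r(v,A_v(\omega),D_v(\omega)).
\]
The set $D_v(\omega)$ is nonempty, and the \emph{cut} $\omega\mapsto\omega^v$ splits the cluster of $v$ into exactly two clusters. For roots put $r_v=0$ and $\omega^v=\omega$.

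\begin{process}\label{proc}
Fix a connected set $S$. Start from the restriction of $\pi$ to the event that $S$ is a cluster, without normalizing it. For each $v\in S$, jump from $\omega$ to $\omega^v$ at rate $r_v(\omega)$. Let $\rho^S_t$ be the density, with respect to $\pi$, of the resulting measure at time $t$.
\end{process}

We compare this process with independent sprinkling. Give each edge $e$ a Poisson clock of rate $s_e$, let $\zeta_u$ be the set of edges that have rung by time $u$, and set
\[
\Psi^S_u(\omega)=\bbP(S\text{ is a cluster of }\omega\cup\zeta_u).
\]
The useful feature of these functions is that $\sum_{S\ni v}\Psi^S_u(\omega)=1$ for every $\omega$ and $v$, so we never have to count connected sets. Fix
\[
\delta=b-a,\qquad \varepsilon=\frac{\delta}{2b},\qquad t_0=\frac{\varepsilon}{2b},\qquad \alpha=\frac{\delta t_0}{2}.
\]

\begin{proposition}\label{prop:frag}
For all connected $S$, all $t\in[0,t_0]$ and all $\omega$,
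\[
\rho^S_t(\omega)\le e^{(2L+b)t}\,e^{-\delta t|S|/2}\,\Psi^S_{(1+\varepsilon)t}(\omega).
\]
\end{proposition}

The bound holds for every $\omega$, however atypical. This lets us control how large clusters correlate with any increasing function. For $K\ge1$, consider the increasing function
\[
U_K(\omega)=\sum_{S\text{ cluster of }\omega,\ |S|>K}w(E(S)).
\]

\begin{proposition}\label{prop:large}
For every increasing $g$ and every $K\ge1$,
\[
\Cov(U_K,g)\le e^{C(1+L)}\big(\cD(g)+e^{-\alpha K/2}\Cov(M,g)\big).
\]
\end{proposition}

\subsection{From large clusters to all edges}

We interpolate between $\cD(g)$ and $\Cov(M,g)$ by conditioning on a random subset of the open edges. We have no correlation decay for the conditioned measures. However, under any conditioning, opening one edge increases the contribution of clusters of size at most $K$ by only $O(K+L)$. Larger clusters are handled by Proposition~\ref{prop:large}, which involves no conditioning.

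No single $K$ suffices, since the interpolation costs a factor $e^{O(K)}$ and the gain is only $e^{-\alpha K/2}$. We therefore let $K$ vary along the interpolation. The argument closes because the harmonic series diverges.

\begin{remark}
The interpolation is the localization scheme behind the field dynamics of Chen, Feng, Yin and Zhang~\cite{CFYZ}; see also~\cite{CE,CJMYZ}. Tracking the increasing density of a monotone chain is familiar from~\cite{PW}. Sprinkled clusters were used in~\cite{BGPZb} to define an auxiliary chain. From that paper we also take the strategy of comparing the Potts Glauber dynamics with cluster recolorings while treating large clusters separately. To our knowledge, Propositions~\ref{prop:frag} and~\ref{prop:large} and the iteration over $K$ are new.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:schemes} proves Lemma~\ref{lem:schemes}. Sections~\ref{sec:frag} and~\ref{sec:large} prove Propositions~\ref{prop:frag} and~\ref{prop:large}, and Section~\ref{sec:thin} proves Theorem~\ref{thm:cov}. The results on the FK-dynamics are deduced in Section~\ref{sec:main}. Section~\ref{sec:potts} proves Theorem~\ref{thm:potts}.

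\section{Construction of cutting schemes}\label{sec:schemes}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:schemes}}]
Suppose $p<p_u(q,\Delta)$. Then $w<h(y)$ for all $y>1$, where $\gamma=\Delta$ in~\eqref{eq:pu}. This rearranges to
\[
w(y^\Delta-1)<(y-1)(y^\Delta-1+q+w).
\]
For $1\le k<\Delta$, take $y=(1+w)^{k/\Delta}$. By concavity $y-1\le wk/\Delta$, so $\Delta(y^\Delta-1)<k(y^\Delta-1+q+w)$. This is~\eqref{eq:cond}.

\smallskip\noindent\emph{The setting of Theorem~\ref{thm:avg}.}
Take $s\equiv1$ and $a=\Delta$, so that (S3) is the degree hypothesis. With $k=|E(v,A)|$, set
\[
r(v,A,D)=\begin{cases}\dfrac{k(q+w)}{(1+w)^k-1}-\one\{|D|=1\},&1\le k<\Delta,\\[3mm]\dfrac{kq}{(1+w)^k-1},&k\ge\Delta.\end{cases}
\]
The sum of $w^D$ over all nonempty $D$ is $(1+w)^k-1$, and over singletons it is $kw$. This gives (S1).

For $k<\Delta$, condition~\eqref{eq:cond} says that the fraction exceeds $\Delta-k\ge1$. So $r\ge0$, and the left side of (S2) is a number larger than $\Delta$ that does not depend on $v,A,D$ except through $k$. For $k=\Delta$ the left side is at least $\Delta+\Delta q/((1+w)^\Delta-1)$, and for $k>\Delta$ it is at least $\Delta+1$. Hence (S2) holds for some $b=b(p,q,\Delta)>\Delta$. Finally, $r(v,A,D)(1+w)^k\le k(q+w)/p$, so (S4) holds with $\kappa=(q+w)/p$.

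\smallskip\noindent\emph{The setting of Theorem~\ref{thm:weighted}.}
Take $s=J$, $a=\lambda$ and $b=\lambda_s(q)$. With $x=J(v,A)$, set $r(v,A,D)=qx/(e^x-1)$. Then (S1) holds because $\sum_{D\ne\emptyset}w^D=e^x-1$. Condition (S2) follows from the definition of $\lambda_s(q)$, and (S3) is the hypothesis. Since $J_e\le\lambda$ and $x/(1-e^{-x})\le1+x$, condition (S4) holds with $\kappa=\max\{q,e^\lambda\}$.
\end{proof}

\section{Large clusters fragment on every graph}\label{sec:frag}

We first list the ways in which a configuration can result from a cut. For clusters $A$ and $B$, write $A\prec B$ if $\min A<\min B$.

\begin{fact}\label{fact:cut}
Fix $\eta\subseteq E$. The pairs $(\omega,v)$ with $v$ not a root and $\omega^v=\eta$ are exactly those obtained as follows: choose clusters $A\prec B$ of $\eta$, a vertex $v\in B$ and a nonempty $D\subseteq E(v,A)$, and put $\omega=\eta\cup D$. In that case $A_v(\omega)=A$, $D_v(\omega)=D$ and $\pi(\omega)=\pi(\eta)w^D/q$. For fixed $A\prec B$,
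\begin{equation}\label{eq:inflow}
\sum_{v\in B}\ \sum_{\emptyset\ne D\subseteq E(v,A)}\pi(\eta\cup D)\,r_v(\eta\cup D)=\pi(\eta)\,s(A,B).
\end{equation}
\end{fact}

\begin{proof}
Every cut has the stated form by definition. Conversely, the root of the cluster $A\cup B$ of $\eta\cup D$ lies in $A$. The set $A$ is connected in $\eta$, and all open edges leaving it end at $v$. So $A_v(\eta\cup D)=A$. Adding $D$ lowers the number of clusters by one, which gives the formula for $\pi(\omega)$. Then~\eqref{eq:inflow} follows from (S1).
\end{proof}

Let $\Omega_S$ be the set of configurations with no open edge between $S$ and $V\setminus S$. Both $\rho^S_t$ and $\Psi^S_u$ vanish outside $\Omega_S$. On $\Omega_S$ they depend only on $\omega\cap E(S)$, because there $\pi$ factorizes over $S$ and $V\setminus S$. Also, $\Psi^S_u>0$ on $\Omega_S$ when $u>0$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:frag}}]
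We drop the superscript $S$. Fix $\eta\in\Omega_S$, and suppose it has $k$ clusters inside $S$. All sums over $A\prec B$ below range over these clusters. By Fact~\ref{fact:cut}, the forward equation of Process~\ref{proc} is
\begin{equation}\label{eq:forward}
\partial_t\rho_t(\eta)=\sum_{A\prec B}\sum_{v\in B}\sum_{D}\frac{r(v,A,D)w^D}{q}\,\rho_t(\eta\cup D)-\Lambda\rho_t(\eta),\qquad \Lambda=\sum_{v\in S}r_v(\eta).
\end{equation}
We show that the claimed bound is a supersolution.

\smallskip\noindent\emph{The total cutting rate.}
Let $X=s(S,V\setminus S)+\sum_{A\prec B}s(A,B)$. By (S2),
\[
\Lambda\ge b(|S|-k)-\sum_{v}\Big(s(v,A_v)+s(D_v)\one\{|D_v|=1\}\Big),
\]
where the sum is over the non-root vertices of $S$. Charge the term $s(v,A_v)$ to the ordered pairs $(v,u)$ with $u\in A_v$. When $D_v=\{uv\}$, charge $s(D_v)$ to the pair $(u,v)$. In that case every open path from $v$ to the root passes through $u$, so either $u$ is the root or $v\notin A_u$. Thus no ordered pair is charged twice. Each charged pair lies within one cluster, so the sum is at most $d_s(S)-X$. By (S3),
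\begin{equation}\label{eq:rate}
\Lambda\ge X+\delta|S|-L-bk,\qquad X\le a|S|+L .
\end{equation}

\smallskip\noindent\emph{Sprinkling.}
The function $\Psi_u$ depends only on the partition into clusters. Let $\eta^{AB}$ be the partition of $\eta$ with $A$ and $B$ merged, and put $Y_u=\sum_{A\prec B}s(A,B)\Psi_u(\eta^{AB})$. The backward equation for the sprinkling process is
\[
\partial_u\Psi_u(\eta)=\sum_{e\in E}s_e\big(\Psi_u(\eta\cup e)-\Psi_u(\eta)\big)=Y_u-X\Psi_u(\eta).
\]
Let $N$ count the rings up to time $u$ on edges that join two different clusters of $\eta$ in $S$. A Poisson variable $\xi$ satisfies $\E[\xi F(\xi)]=\E[\xi]\,\E[F(\xi+1)]$. Applying this to each clock gives
\begin{equation}\label{eq:mecke}
uY_u=\E\big[N\,\one\{S\text{ is a cluster of }\eta\cup\zeta_u\}\big]\ge(k-1)\Psi_u(\eta).
\end{equation}

\smallskip\noindent\emph{Comparison.}
Let $z=\delta|S|/2-2L-b$, $u=(1+\varepsilon)t$ and $\bar\rho_t=e^{-zt}\Psi_u$. By (S1), the right side of~\eqref{eq:forward} evaluated at $\bar\rho_t$ equals $e^{-zt}(Y_u-\Lambda\Psi_u(\eta))$. Subtracting this from $\partial_t\bar\rho_t(\eta)$ leaves
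\[
e^{-zt}\Big(\varepsilon Y_u-\big[(1+\varepsilon)X+z-\Lambda\big]\Psi_u(\eta)\Big).
\]
By~\eqref{eq:rate}, we have $\varepsilon X\le\delta|S|/2+L$, and the square bracket is at most $b(k-1)$. For $0<t\le t_0$ we have $u\le\varepsilon/b$, so~\eqref{eq:mecke} shows that the expression is nonnegative.

Finally, $\bar\rho_0=\rho_0$, and the linear system~\eqref{eq:forward} has nonnegative off-diagonal coefficients. Therefore $\rho_t\le\bar\rho_t$ on $[0,t_0]$.
\end{proof}

The next bound limits how much all of these processes together use any one configuration.

\begin{corollary}\label{cor:occ}
For every $\omega$ and $v$,
\[
\sum_{S\ni v}|S|\int_0^{t_0}e^{\delta t|S|/4}\rho^S_t(\omega)\,dt\le e^{C(1+L)} .
\]
\end{corollary}

\begin{proof}
Let $k_t$ be the size of the cluster of $v$ in $\omega\cup\zeta_{(1+\varepsilon)t}$. By Proposition~\ref{prop:frag}, the sum is at most
\[
e^{(2L+b)t_0}\,\E\int_0^{t_0}k_t\,e^{-\delta tk_t/4}\,dt .
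\]
Since $k_t$ is nondecreasing, $tk_t\ge\int_0^tk_{t'}\,dt'$. So the integral is at most $4/\delta$.
\end{proof}

\section{Covariances with large clusters}\label{sec:large}

We begin by breaking a cut into single-edge deletions.

\begin{lemma}\label{lem:single}
For increasing $g$,
\[
\sum_\omega\pi(\omega)\sum_vr_v(\omega)\big(g(\omega)-g(\omega^v)\big)\le2\kappa(1+a+L)\,\cD(g).
\]
\end{lemma}

\begin{proof}
Index the sum by $(\eta,A,v,D)$ as in Fact~\ref{fact:cut}, and order the edges. Then $g(\eta\cup D)-g(\eta)$ is the sum, over $e\in D$, of the nonnegative increments $g(\omega')-g(\omega'\setminus e)$, where $\omega'=\eta\cup D'$ and $D'=\{e'\in D:e'\le e\}$.

For fixed $(\eta,A,v,D')$, the total coefficient of this increment is at most
\[
\sum_{D'\subseteq D\subseteq E(v,A)}r(v,A,D)\,\pi(\omega')\,w^{D\setminus D'}\le\kappa(1+s(v,A))\,\pi(\omega')\le\kappa(1+a+L)\,\pi(\omega'),
\]
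by (S4) and (S3). Given $(\omega',e)$, the vertex $v$ is one of the two endpoints of $e$. It then determines $A=A_v(\omega')$, $D'=D_v(\omega')$ and $\eta$. So each term of $\cD(g)$ is used at most twice.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:large}}]
For connected $S$, let $W(S)=w(E(S))\one\{|S|>K\}$. By (S3) and (S4), $W(S)\le\kappa(a+L)|S|$. We have $U_K=\sum_SW(S)\rho^S_0$, and we define $\widehat U=\sum_SW(S)\rho^S_{t_0}$.

Process~\ref{proc} preserves total mass, so $\pi(\widehat U)=\pi(U_K)$. Hence
\begin{align*}
\Cov(U_K,g)-\Cov(\widehat U,g)&=\sum_\omega\pi(\omega)\sum_vr_v(\omega)\big(g(\omega)-g(\omega^v)\big)\sum_{S\ni v}W(S)\int_0^{t_0}\rho^S_t(\omega)\,dt\\
&\le e^{C(1+L)}\cD(g),
\end{align*}
by Corollary~\ref{cor:occ} and Lemma~\ref{lem:single}.

It remains to bound $\Cov(\widehat U,g)$. Let $u=(1+\varepsilon)t_0$, and on $\Omega_S$ set $h_S=W(S)\rho^S_{t_0}/\Psi^S_u$. This is a function of $\omega\cap E(S)$. By Proposition~\ref{prop:frag},
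\[
0\le h_S\le h_*:=e^{C(1+L)}e^{-\alpha K/2}.
\]
The definition of $\Psi^S_u$ gives
\[
\widehat U(\omega)=\E\sum_{S\text{ cluster of }\omega\cup\zeta_u}h_S(\omega).
\]
Fix $\zeta_u$ and add an edge $e$ to $\omega$. The term of the cluster that now contains $e$ is at most $h_*$, the terms it replaces are nonnegative, and all other terms are unchanged. Thus $\widehat U(\omega\cup e)-\widehat U(\omega)\le h_*$, which means that $h_*M-\widehat U$ is increasing. By positive association, $\Cov(\widehat U,g)\le h_*\Cov(M,g)$.
\end{proof}

\section{The covariance inequality}\label{sec:thin}

\subsection{Interpolation by thinning}

For $\theta\in[0,1]$, sample $\omega\sim\pi$ and form $\tau\subseteq\omega$ by deleting each open edge independently with probability $\theta$. For a function $F$, put
\[
\Phi_F(\tau)=\sum_{\omega\supseteq\tau}\pi(\omega)F(\omega)\theta^{|\omega|-|\tau|},\qquad \bar F(\tau)=\frac{\Phi_F(\tau)}{\Phi_1(\tau)},\qquad x_e(\tau)=\frac{\Phi_1(\tau\cup e)}{\Phi_1(\tau)} .
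\]
The law of $\tau$ is $(1-\theta)^{|\tau|}\Phi_1(\tau)$, and we write $\E_\theta$ for the corresponding expectation. The value $\bar F(\tau)$ is the mean of $F$ under the measure $\pi^{\tau,\theta}$, in which the edges of $\tau$ are fixed open and every other edge has random-cluster weight $\theta w_e$. For $e\notin\tau$, write $\nabla_e\bar F=\bar F(\tau\cup e)-\bar F(\tau)$. By positive association, $\nabla_e\bar F\ge0$ when $F$ is increasing.

Fix an increasing $g$, and define
\[
\Gamma_\theta(F)=\E_\theta[\bar g\bar F],\qquad Z(\theta)=\E_\theta\sum_{e\notin\tau}x_e\nabla_e\bar g\ \ge0 .
\]
At $\theta=0$ we have $\tau=\omega$, and at $\theta=1$ we have $\tau=\emptyset$. Therefore
\begin{equation}\label{eq:ends}
Z(0)=\cD(g),\qquad Z(1)=\Cov(M,g),\qquad \Gamma_0(F)-\Gamma_1(F)=\Cov(F,g).
\end{equation}

\begin{lemma}\label{lem:deriv}
Let $R(\omega)=\sum_{e\notin\omega}\pi(\omega\cup e)/\pi(\omega)$. Then
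\[
-\partial_\theta\Gamma_\theta(F)=\E_\theta\sum_{e\notin\tau}x_e\,\nabla_e\bar g\,\nabla_e\bar F,\qquad Z(\theta)=\pi(gM)-\Gamma_\theta(R).
\]
\end{lemma}

\begin{proof}
We have $\partial_\theta\Phi_F(\tau)=\sum_{e\notin\tau}\Phi_F(\tau\cup e)$. It follows that
\[
\partial_\theta\bar F=\sum_{e\notin\tau}x_e\nabla_e\bar F,\qquad \partial_\theta\E_\theta[H]=-\E_\theta\sum_{e\notin\tau}x_e\nabla_eH
\]
for any function $H(\tau)$ that does not depend on $\theta$. The first identity now follows from
\[
\nabla_e(\bar g\bar F)=\bar g\,\nabla_e\bar F+\bar F\,\nabla_e\bar g+\nabla_e\bar g\,\nabla_e\bar F .
\]

For the second, write
\[
Z(\theta)=\sum_\tau(1-\theta)^{|\tau|}\sum_{e\notin\tau}\big(\Phi_g(\tau\cup e)-\bar g(\tau)\Phi_1(\tau\cup e)\big).
\]
The first part sums to $\pi(gM)$ by the binomial theorem. Since $\sum_{e\notin\tau}\Phi_1(\tau\cup e)=\Phi_R(\tau)$, the second part sums to $\Gamma_\theta(R)$.
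\end{proof}

\subsection{Small clusters}

Let $V_K(\omega)$ be the sum of $w(E(S))$ over the clusters $S$ of size at most $K$. Put $\ell_K=\kappa(aK+L)$. The following one-sided bound holds under every conditioning.

\begin{lemma}\label{lem:small}
For all $\theta\in(0,1]$, all $\tau$ and all $e\notin\tau$, we have $\nabla_e\bar V_K\le\ell_K$.
\end{lemma}

\begin{proof}
We use the standard exploration coupling of $\omega\sim\pi^{\tau\cup e,\theta}$ and $\omega'\sim\pi^{\tau,\theta}$. Starting with $e$, reveal one at a time the edges that touch the cluster of $e$ in $\omega$. Sample each edge from its conditional laws using the same uniform variable. By monotonicity, $\omega'\subseteq\omega$ on the revealed edges.

The exploration ends with a cluster $S$ of $\omega$ whose boundary edges are closed in both configurations. The two conditional laws on $E(V\setminus S)$ then coincide, and we take the configurations to be equal there. Hence
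\[
V_K(\omega)-V_K(\omega')\le w(E(S))\one\{|S|\le K\}\le\ell_K. \qedhere
\]
\end{proof}

\subsection{Iterating over scales}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cov}}]
The ratio $\pi(\omega\cup e)/\pi(\omega)$ is $w_e$ if the endpoints of $e$ lie in one cluster, and $w_e/q$ otherwise. So for every $K$,
\[
R(\omega)=\frac{w(E)}q+\Big(1-\frac1q\Big)\big(V_K(\omega)+U_K(\omega)\big)-w(\omega).
\]
The functions $U_K$ and $w(\omega)$ are increasing. Lemmas~\ref{lem:deriv} and~\ref{lem:small} therefore give
\[
Z'(\theta)\le\ell_KZ(\theta)-\partial_\theta\Gamma_\theta(U_K).
\]
The term $-\partial_\theta\Gamma_\theta(U_K)$ is nonnegative, and by~\eqref{eq:ends} its integral over $[0,1]$ is $\Cov(U_K,g)$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:step}
Z(\theta')\le3\big(Z(\theta)+\Cov(U_K,g)\big)\qquad\text{whenever }0\le\theta'-\theta\le1/\ell_K .
\end{equation}

By Proposition~\ref{prop:large}, for each $j\ge1$ we can choose $1\le K_j\le C(1+L+j)$ such that
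\[
\Cov(U_{K_j},g)\le e^{C(1+L)}\cD(g)+9^{-j}\Cov(M,g).
\]
Set $\theta_0=1$ and $\theta_j=\max\{0,\theta_{j-1}-1/\ell_{K_j}\}$. There is a constant $C_1$ with $\ell_{K_j}\le C_1(1+L+j)$, so
\[
\sum_{j=1}^N\frac1{\ell_{K_j}}\ge\frac1{C_1}\log\frac{2+L+N}{2+L}.
\]
Thus $\theta_N=0$ for $N=\lceil e^{C_1}(2+L)\rceil$. Apply~\eqref{eq:step} on each interval $[\theta_j,\theta_{j-1}]$ with $K=K_j$. Using~\eqref{eq:ends}, we get
\[
\Cov(M,g)\le3^N\cD(g)+\sum_{j=1}^N3^j\Cov(U_{K_j},g)\le e^{C(1+L)}\cD(g)+\frac12\Cov(M,g).
\]
Rearranging proves the theorem.
\end{proof}

\section{Proof of the main theorems}\label{sec:main}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:main},~\ref{thm:avg} and~\ref{thm:weighted}}]
By Lemma~\ref{lem:schemes}, Theorem~\ref{thm:cov} applies. Let $P$ be the transition matrix of the FK-dynamics. Let $X^1_t$ and $X^0_t$ be the chains started from $E$ and from $\emptyset$. The function
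\[
g_0(\omega)=\frac{\one\{\omega=E\}}{\pi(E)}-\frac{\one\{\omega=\emptyset\}}{\pi(\emptyset)}
\]
is increasing, and by monotonicity so is $g_t=P^tg_0$. Reversibility gives $\Cov(M,g_t)=\E|X^1_t|-\E|X^0_t|$. It also gives
\begin{align*}
\Cov(M,g_t)-\Cov(M,g_{t+1})&=\frac1m\sum_e\sum_{\omega\not\ni e}\frac{\pi(\omega)\pi(\omega\cup e)}{\pi(\omega)+\pi(\omega\cup e)}\big(g_t(\omega\cup e)-g_t(\omega)\big)\\
&\ge\frac{\cD(g_t)}{(1+\kappa)m},
\end{align*}
where we used $\pi(\omega\cup e)\le w_e\pi(\omega)\le\kappa\pi(\omega)$. By Theorem~\ref{thm:cov}, each step multiplies $\Cov(M,g_t)$ by at most $1-e^{-C(1+L)}/m$.

In the monotone coupling of all initial states, every chain stays between $X^0_t$ and $X^1_t$. Hence
\begin{equation}\label{eq:tv}
\max_\omega\|P^t(\omega,\cdot)-\pi\|_{\textsc{tv}}\le\E|X^1_t|-\E|X^0_t|\le m\Big(1-\frac{e^{-C(1+L)}}m\Big)^t .
\end{equation}
This proves Theorems~\ref{thm:avg} and~\ref{thm:weighted}. Theorem~\ref{thm:main} follows with $L=0$ and $m\le\Delta n/2$.
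\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sampler} and of~\eqref{eq:tail}}]
Run the FK-dynamics from $\emptyset$ for $O(n\log(n/\varepsilon))$ steps, and then color the clusters. By~\eqref{eq:tv} the output has the required accuracy. Each step takes amortized time $O((\log n)^2)$ by~\cite{HLT}.

For~\eqref{eq:tail}, note that $\pi(\cC_v=S)=\pi(\rho^S_0)=\pi(\rho^S_{t_0})$ for $S\ni v$. Now sum the bound of Proposition~\ref{prop:frag} over the sets $S\ni v$ of size at least $k$, and use $\sum_{S\ni v}\Psi^S_u=1$.
\end{proof}

\section{The spectral gap of the Potts Glauber dynamics}\label{sec:potts}

In this section $q\ge2$ is an integer and $L=0$. Then $\sum_{e\ni v}J_e\le\sum_{e\ni v}w_e\le\kappa a$ for every $v$, and all cutting rates are at most $\kappa(1+a)$.

Let $(\omega,\sigma)$ have the Edwards--Sokal law~\cite{ES}, proportional to
\[
w^\omega\,\one\{\sigma\text{ is constant on each cluster of }\omega\}.
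\]
Its marginals are $\pi$ and $\mu$. Given $\omega$, the clusters have independent uniform colors. Given $\sigma$, the edges are open independently, each with probability at most $w_e$.

Fix $f:[q]^V\to\mathbb R$ with $\mu(f)=0$. Let $\sigma^{S\to i}$ be $\sigma$ with the set $S$ recolored $i$. For a cluster $S$ of $\omega$, put
\[
I(\omega,S)=\frac1q\sum_{i\in[q]}\E\big[(f(\sigma)-f(\sigma^{S\to i}))^2\,\big|\,\omega\big].
\]
We will compare the three quantities
\begin{gather*}
\cT(k)=\sum_v\E\big[I(\omega,\cC_v);\,|\cC_v|\le k\big],\qquad \cN(k,k')=\sum_v\E\big[f(\sigma)^2;\,k<|\cC_v|\le k'\big],\\
\cG=\sum_{v}\sum_{i\in[q]}\E\big[(f(\sigma)-f(\sigma^{v\to i}))^2\big].
\end{gather*}
Every single-site recoloring has transition probability at least $e^{-\kappa a}/(qn)$. So $\cG$ is at most $Cn$ times the Dirichlet form of $f$ for the Potts Glauber dynamics.

\begin{lemma}\label{lem:varT}
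We have $\mu(f^2)\le C\cT(n)$.
\end{lemma}

\begin{proof}
Let $F(\omega)=\E[f\mid\omega]$, so that $\mu(f^2)=\E[\Var(f\mid\omega)]+\Var_\pi(F)$. The first term is at most $\cT(n)$ by the Efron--Stein inequality. By~\eqref{eq:tv}, the FK-dynamics has spectral gap at least $1/(Cm)$. Hence
\[
\Var_\pi(F)\le C\sum_e\sum_{\omega\not\ni e}\pi(\omega\cup e)\big(F(\omega\cup e)-F(\omega)\big)^2 .
\]
Only edges that join distinct clusters $S,S'$ contribute. Giving $S$ the color of $S'$ couples the two conditional laws, so the square is at most $qI(\omega,S)$. For such an edge $\pi(\omega\cup e)=\pi(\omega)w_e/q$. Since $w(S,V\setminus S)\le\kappa a|S|$, the sum is at most $C\cT(n)$.
\end{proof}

\subsection{Recoloring a cluster by fragmenting it}

\begin{lemma}\label{lem:recolor}
For $2\le k\le k'$,
\[
\cT(k)\le k^C\cG,\qquad \cN(k,k')\le C\cT(k')+Cne^{-\alpha k}\mu(f^2).
\]
\end{lemma}

\begin{proof}
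Let $\one_S$ be the indicator that $S$ is a cluster of $\omega$. On this event, run Process~\ref{proc} from $(\omega,\sigma)$ and update the colors as follows. At each cut, the smaller of the two new clusters receives a fresh uniform color, with ties broken by $\prec$. Given the edge trajectory, the clusters of $\omega_t$ have independent uniform colors at every time. Let $f_S(\omega,\sigma)=\E[f(\sigma_{t_0})\mid\omega,\sigma]$.

\smallskip\noindent\emph{The cost of fragmenting.}
We claim that
\begin{equation}\label{eq:cost}
\sum_{|S|\le k}|S|\,\E\big[\one_S(f-f_S)^2\big]\le C\cT(k/2).
\end{equation}
Let $\xi_v(\omega_t,\sigma_t)$ be the mean change in $f$ caused by a cut at $v$. Then $f_S-f$ is the conditional expectation of $\int_0^{t_0}\sum_{v\in S}r_v\xi_v\,dt$. The total cutting rate is at most $C|S|$, so Cauchy--Schwarz gives
\[
(f_S-f)^2\le C\int_0^{t_0}e^{\delta t|S|/4}\,\E\Big[\sum_{v\in S}r_v(\omega_t)\,\xi_v(\omega_t,\sigma_t)^2\,\Big|\,\omega,\sigma\Big]dt .
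\]
Let $P_v$ be the cluster recolored by the cut. Then $|P_v|\le k/2$ and $\E[\xi_v^2\mid\omega_t]\le qI(\omega_t^v,P_v)$. By Corollary~\ref{cor:occ} and then~\eqref{eq:inflow}, the left side of~\eqref{eq:cost} is at most
\[
C\sum_{\omega,v}\pi(\omega)r_v(\omega)I(\omega^v,P_v)\one\{|P_v|\le k/2\}\le C\sum_\eta\pi(\eta)\sum_{|P|\le k/2}s(P,V\setminus P)I(\eta,P).
\]
Here $P$ ranges over clusters of $\eta$. Since $s(P,V\setminus P)\le a|P|$, this proves~\eqref{eq:cost}.

\smallskip\noindent\emph{The bound on $\cN$.}
By Jensen's inequality, $\E[\one_Sf_S^2]\le\E[\rho^S_{t_0}(\omega)f(\sigma)^2]$. Combine $f^2\le2(f-f_S)^2+2f_S^2$ with~\eqref{eq:cost}, Proposition~\ref{prop:frag} and the identity $\sum_S|S|\Psi^S_u=n$. This gives the second assertion.

\smallskip\noindent\emph{The recursion for $\cT$.}
Let $\sigma'$ be $\sigma$ with the color of $S$ resampled. Run the colored process from $\sigma$ and from $\sigma'$, using the same edge trajectory and the same fresh colors. At time $t_0$, exactly one cluster inside $S$ has never been recolored. Its two colors are independent and uniform, and the configurations agree elsewhere. Thus
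\[
\E\big[\one_S\big(f_S(\omega,\sigma)-f_S(\omega,\sigma')\big)^2\big]\le\E\Big[\rho^S_{t_0}(\omega)\sum_{P\subseteq S}I(\omega,P)\Big].
\]
Multiply by $|S|$ and sum over $k/2<|S|\le k$. By Proposition~\ref{prop:frag}, the result is at most $Cke^{-\alpha k/2}\cT(k)$. This is at most $\cT(k)/6$ once $k\ge k_0$, for a constant $k_0\ge2$.

Now write $f(\sigma)-f(\sigma')$ as a sum of three differences, passing through $f_S(\omega,\sigma)$ and $f_S(\omega,\sigma')$. Using~\eqref{eq:cost} for the outer two, we obtain
\[
\cT(k)-\cT(k/2)\le C\cT(k/2)+\tfrac12\cT(k)\qquad(k\ge k_0).
\]
Iterating gives $\cT(k)\le k^C\cT(k_0)$.

\smallskip\noindent\emph{Bounded clusters.}
It remains to show that $\cT(k_0)\le C\cG$. Given $\sigma$, the set $S$ can be a cluster only if it is monochromatic. In that case its probability of being a cluster is at most $t(S)=\sum_Tw^T$, summed over the spanning trees $T$ of $G[S]$. Growing trees one edge at a time shows that
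\[
\sum_{S\ni v,\ |S|\le k_0}t(S)\le\sum_{0\le j<k_0}j!\,(\kappa a)^j\le C .
\]
Recolor $S$ one vertex at a time in the fixed order, and apply Cauchy--Schwarz to the resulting increments of $f$. Each intermediate configuration has $\mu$-probability at least $e^{-\kappa ak_0}\mu(\sigma)$. A single-site move, together with $S$ and the original color of $S$, determines $\sigma$. So each term of $\cG$ receives a bounded total coefficient.
\end{proof}

\subsection{Eliminating very large clusters}

Lemmas~\ref{lem:varT} and~\ref{lem:recolor} already give a polynomial bound. To sharpen it, we use the cutting scheme once more, now detaching only small pieces.

\begin{lemma}\label{lem:huge}
Let $k\ge2$ and $k'=k\lceil\log n\rceil+1$. Then
\[
\cN(k,\infty)\le C\cT(k)+C\cN(k,k')+Cn^{-1}\mu(f^2).
\]
\end{lemma}

\begin{proof}
Delete $v$ from $(V,\omega)$, and let $H_v$ be the union of the remaining components that have more than $k$ vertices. Let $H_{v,i}$ be the part of $H_v$ with color $i$. Put $F_v=\omega\cap E(v,H_v)$, and let $B_v$ be the cluster of $v$ in $\omega\setminus F_v$. Call $v$ \emph{attached} if $F_v\ne\emptyset$ and $|B_v|\le k$. If $|\cC_v|>k$, then either $v$ is attached or $|B_v|>k$.

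\smallskip\noindent\emph{Attached vertices.}
If $v$ is attached, then (S2) gives
\begin{equation}\label{eq:att}
b\le r(v,H_{v,\sigma_v},F_v)+s(v,H_v)+s(F_v)\one\{|F_v|=1\}.
\end{equation}
Choose a constant $\varepsilon'>0$ with $(1+\varepsilon')a<b$. Delete $F_v$ and sum over its possible values using (S1). Then use that the color of a cluster is uniform. This gives
\begin{align*}
\E\big[f^2\,r(v,H_{v,\sigma_v},F_v);\,v\text{ attached}\big]&=q\,\E\big[f^2s(v,H_{v,\sigma_v});\,|\cC_v|\le k\big]\\
&=\E\Big[\sum_if(\sigma^{\cC_v\to i})^2s(v,H_{v,i});\,|\cC_v|\le k\Big]\\
&\le\E\big[(1+\varepsilon')f^2s(v,H_v)+CI(\omega,\cC_v);\,|\cC_v|\le k\big].
\end{align*}
Next we claim that, in every configuration,
\[
\sum_{v:\,|\cC_v|\le k}s(v,H_v)+\sum_{v\text{ attached}}\Big(s(v,H_v)+s(F_v)\one\{|F_v|=1\}\Big)\le a\,\#\{u:|\cC_u|>k\}.
\]
Charge $s(v,H_v)$ to the pairs $(v,u)$ with $u\in H_v$. When $v$ is attached and $F_v=\{uv\}$, charge $s(F_v)$ to $(u,v)$. In that case the component of $v$ after deleting $u$ is $B_v$, so $v\notin H_u$. Thus no pair is charged twice. The second vertex of every charged pair lies in a cluster of size greater than $k$, so the claim follows from (S3).

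Multiply~\eqref{eq:att} by $f^2$, sum over the attached vertices, and take expectations. We get
\[
b\sum_v\E[f^2;\,v\text{ attached}]\le(1+\varepsilon')a\,\cN(k,\infty)+C\cT(k).
\]
Since $(1+\varepsilon')a<b$, it follows that
\[
\cN(k,\infty)\le C\cT(k)+C\sum_v\E[f^2;\,|B_v|>k].
\]

\smallskip\noindent\emph{The remaining vertices.}
Deleting $F_v$ leaves $\sigma$ unchanged and makes $B_v$ the cluster of $v$. Hence
\[
\E[f^2;\,k<|B_v|\le k']\le\prod_{e\ni v}(1+w_e)\,\E[f^2;\,k<|\cC_v|\le k'],
\]
and the product is at most $e^{\kappa a}$. If $|B_v|>k'$, then $v$ has more than $\ell=\lceil\log n\rceil$ open edges. Given $\sigma$, this has probability at most $(\kappa a)^\ell/\ell!\le Cn^{-2}$. Summing over $v$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:potts}}]
Take $k=2+(2/\alpha)\log n$, and let $k'$ be as in Lemma~\ref{lem:huge}. Since $I(\omega,S)\le4\E[f^2\mid\omega]$, we have $\cT(n)\le\cT(k)+4\cN(k,\infty)$. Lemmas~\ref{lem:varT}--\ref{lem:huge} now give
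\[
\mu(f^2)\le C\cT(k')+Cn^{-1}\mu(f^2)\le C(\log n)^C\cG+Cn^{-1}\mu(f^2).
\]
For large $n$, the last term can be absorbed into the left side. For bounded $n$, we use $\mu(f^2)\le C\cT(n)\le Cn^C\cG$ instead. This proves the bound on the inverse spectral gap.

The Glauber dynamics has nonnegative spectrum, and $\log(1/\min_\sigma\mu(\sigma))\le Cn$. The bound on $\tmix$ therefore follows from~\cite[Theorem 12.4]{LP}.
\end{proof}

\end{document}
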